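# High-degree Gaussian Hamiltonian Learning using Greedy Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse quadratic Hamiltonian on $m$ bosonic modes, and of its unknown interaction graph, from copies of its thermal state. This is the quantum counterpart of sparse inverse covariance estimation. The state has no Markov property, so neighborhood regression is unavailable, and the existing guarantees are superpolynomial in the degree $d$. We show that polynomial dependence on the degree is possible. Our estimator alternates forward-backward greedy steps on a global log-determinant loss with a debiasing step. If the spectrum of the Hamiltonian lies in any fixed compact interval of $(0,\infty)$, it learns every coefficient to accuracy $\epsilon$ from $O((\epsilon^{-2}+d^2\epsilon^{-1}+d^3\log m)\log m)$ heterodyne measurements. The running time is a fixed polynomial, whereas the previous bound for graph learning was $m^{\exp(O(d\log d))}$. For fixed degree, we show that the sample complexity is $\Theta(\epsilon^{-2}\log m)$, with no growth condition on the graph. The method also covers long-range couplings and free fermions.

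## 1 Introduction

*Learning Quadratic Hamiltonians.* Coupled oscillators, optical networks and phonons in ion traps are modeled by Hamiltonians that are quadratic in positions and momenta. Their thermal states are Gaussian, and the non-zero pattern of the coefficient matrix is the interaction graph. For a well-conditioned classical Gaussian vector, nodewise regression [3, 1] learns this graph in polynomial time, from a sample of size polynomial in the degree and logarithmic in the dimension. We ask whether a comparable guarantee holds for quantum Gaussian states.

*State of the art: local inversion.* Fanizza, Rouzé and Stilck França [2] introduced this problem and identified the obstacle: the covariances among a mode and its neighbors do not determine its couplings. They therefore invert the covariance matrix on larger balls of the graph. For fixed degree and spectral bounds, they use $O(\epsilon^{-2-c}\log m)$ copies for any $c>0$. Their bound on the size of the balls, which governs the required accuracy, is $\exp(O(d\log d))$. When the graph is unknown they search over candidate balls, so this quantity becomes the exponent of $m$ in the running time.

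Optimal tomography of unstructured Gaussian states [12] needs polynomially many copies in $m$. For spin systems, structure learning is known for bounded degree at high temperature [10], and for lattices at any temperature [11]. None of these results treats Gaussian states of growing degree with polylogarithmically many copies.

*Greedy methods without a Markov property.* Building on [4, 5], Johnson, Jalali and Ravikumar [1] proposed two forward-backward algorithms for Gaussian graphical models. Their nodewise algorithm depends on conditional independence. Their global algorithm uses only the curvature of the log-determinant loss. The entropy of a bosonic Gaussian state is an average of log-determinants, so the global algorithm has a quantum version.

*Our Approach.* A global loss controls the error summed over all rows, which allows individual rows to be badly wrong. A debiasing step removes the first-order error, but needs a good starting point. We alternate the two. Each iterate is the truth, plus a matrix of small operator norm, plus a *defect* on which we have only a global bound. The greedy step makes the squared error caused by the defect proportional to its weight, with a small coefficient. Debiasing then halves that weight. After $O(\log m)$ rounds the defect is negligible, and every row is accurate.

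Several ingredients come from earlier work. Fixed-length forward and backward steps are due to Zhao and Yu [6], and forward-backward methods over general atoms appear in [7]. Maximum entropy losses were used for Hamiltonian learning in [8]. The debiasing step is a one-step Newton correction, as in [13, 9]. Classical models with structure in a matrix function of the covariance are studied in [14, 15]. Our contribution is the alternation and its analysis in Lemma 4. We take the algorithmic idea from [1], but use none of its theorems.

## 2 Problem Setup

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. For symmetric matrices, $\langle U,W\rangle=\operatorname{tr}(UW)$. Row $i$ of $U$ is $U_i$.

### 2.1 Bosonic Gaussian states

Let $m\ge2$ and $p=2m$, and let $\mathsf R$ be the vector of the $p$ position and momentum operators. Put
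$$\omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad J=\mathrm i\,I_m\otimes\omega .$$
Thus $J$ is Hermitian and purely imaginary, and $J^2=I$. We receive copies of
$$\rho\propto\exp\big(-(\mathsf R-t)^TH^*(\mathsf R-t)\big),\qquad aI\preceq H^*\preceq bI .$$
The real symmetric matrix $H^*$, which absorbs the inverse temperature, and the vector $t$ are unknown. The bounds $0<a<b$ are known. They amount to the bounds on temperature and squeezing assumed in [2]. Unless stated otherwise, constants depend only on $a$ and $b$.

We use two standard facts [2]. First, the covariance matrix $V(H)$ of the state with Hamiltonian $H$ satisfies $2JV(H)=\coth(HJ)$. Equivalently,
$$2V(H)=H^{-1/2}\psi(M)H^{-1/2},\qquad M=H^{1/2}JH^{1/2},\quad\psi(x)=x\coth x. \tag{1}$$
Second, heterodyne measurement of one copy returns a sample from $N(t,V^*+I/2)$, where $V^*=V(H^*)$.

The difference of two outcomes, divided by $\sqrt2$, is a vector $X\sim N(0,V^*+I/2)$. From a batch of such vectors we form the unbiased estimate $\widehat V$, the average of $XX^T-I/2$.

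### 2.2 Sparsity

A symmetric matrix is *$d$-sparse* if each row has at most $d$ non-zero entries, where $1\le d\le p$. More generally, $H^*$ is *$(d,\lambda)$-sparse* if there is a symmetric $d$-sparse $H^0$ with
$$\|H^*-H^0\|_\infty\le\lambda,\qquad \max_i\|H^*_i-H^0_i\|_1\le d\lambda .$$
This implies $\|H^*-H^0\|\le d\lambda$. A $d$-sparse matrix is $(d,\lambda)$-sparse for every $\lambda\geq 0$.

The edge set $\mathcal E^*$ consists of the pairs of distinct modes whose $2\times2$ block in $H^*$ is non-zero. If the graph has maximum degree $k$, then $H^*$ is $(2k+2)$-sparse.

### 2.3 Forward Backward Greedy

Our greedy steps add and remove weighted neighborhoods. A *star* is a matrix $A=(e_iv^T+ve_i^T)/2$, where $\|v\|_2\le1$ and $v$ has at most $3d$ non-zero entries. Stars satisfy $\|A\|_F\le1$, and for symmetric $U$,
$$|\langle U,A\rangle|=|e_i^TUv|\le\min\{\|U\|,\sqrt{3d}\,\|U\|_\infty\}. \tag{2}$$
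The star that minimizes $\langle U,A\rangle$ is found by taking the $3d$ entries of largest magnitude in each row and comparing the rows.

The *weight* $w(D)$ of a symmetric matrix is the infimum of $\sum_jc_j$ over representations $D=\sum_jc_jA_j$ by stars, with $c_j\ge0$. Clearly $\|D\|\le\|D\|_F\le w(D)$. If $U$ is any matrix with at most $3d$ non-zero entries per row, then
$$w\big((U+U^T)/2\big)\le\sum_i\|U_i\|_2 . \tag{3}$$

## 3 Greedy Maximum Entropy Estimation

Let $\mu=\coth(2b)-1$ and $\nu=(4b/a)\coth(2b)$. Define the compact convex set
$$\mathcal K=\{V\text{ real symmetric}:\ 2V\pm J\succeq\mu I,\ \ 2V\preceq\nu I\}.$$
On this set, put
$$\mathcal S(V)=\frac14\int_{-1}^1\log\det(2V+sJ)\,ds,\qquad G(V)=\nabla\mathcal S(V)=\frac12\int_{-1}^1(2V+sJ)^{-1}ds .$$
The matrix $G(V)$ is real because complex conjugation sends $s$ to $-s$. Our loss is
$$\mathcal L(B)=\langle B,\widehat V\rangle+\max_{V\in\mathcal K}\{\mathcal S(V)-\langle B,V\rangle\},$$
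and $F(B)$ denotes the maximizer. If we set $J=0$ and drop the constraint, we recover the Gaussian loss of [1] up to scaling. The constant $L$ in the algorithm comes from the assumption that follows it.

> **Algorithm 1: Global forward-backward greedy over stars**
>
> **Input:** a starting matrix $B$, an estimate $\widehat V$, and a threshold $\gamma$.
>
> Set $h=\gamma/L$ and start with an empty list of stars. Initially and after each move, compute $\widetilde V\in\mathcal K$ with $\|\widetilde V-F(B)\|_F\le\gamma/4$, and put $g=\widehat V-\widetilde V$. Repeat:
>
> 1. *Forward step.* Find the star $A$ minimizing $\langle g,A\rangle$. If $\langle g,A\rangle\ge-3\gamma$, stop. Otherwise add $hA$ to $B$ and append $A$ to the list.
> 2. *Backward step.* While some listed star $A$ has $\langle g,A\rangle>-\gamma$, subtract $hA$ from $B$ and delete one copy of $A$ from the list.
>
> **Output:** $\widetilde V$.

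**Assumption:** We have $V^*\in\mathcal K$ and $G(V^*)=H^*$. There is a constant $L\ge1$ such that the following hold for all $V\in\mathcal K$ and symmetric $U,W,E$.

- **(A1)** $-\langle G'(V)[U],U\rangle\ge\|U\|_F^2/L$.
- **(A2)** The matrix $R=G''(V)[U,W]$ satisfies
$$\|R\|\le L\|U\|\|W\|,\qquad\|R\|_F\le L\|U\|\|W\|_F,\qquad\|R\|_*\le L\|U\|_F\|W\|_F .$$
- **(A3)** $\|H^*\|\le L$, and $\|F(H^*+E)-V^*\|\le L\|E\|/2$ whenever $\|E\|\le1/L$.

**Lemma 1.** *The assumption holds with $L$ bounded by a polynomial in $e^b$ and $1/a$. Moreover, $F(H)=V(H)$ whenever the spectrum of $H$ lies in $[a/2,2b]$.*

*Proof.* For such an $H$ and $|s|\le1$, equation (1) gives
$$2V(H)+sJ=H^{-1/2}\big(\psi(M)+sM\big)H^{-1/2}. \tag{4}$$
Here $\|M\|\le2b$. The function $\psi(x)$ increases in $|x|$, while $\psi(x)-|x|=2|x|/(e^{2|x|}-1)$ decreases. Hence $V(H)\in\mathcal K$. Since
$$\frac12\int_{-1}^1\frac{ds}{\psi(x)+sx}=\frac1{2x}\log\frac{\coth x+1}{\coth x-1}=1,$$
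we also have $G(V(H))=H$.

For $V\in\mathcal K$, the matrix $N_s=2V+sJ$ has spectrum in $[\mu,\nu+1]$. Differentiation gives
$$G'(V)[U]=-\int_{-1}^1N_s^{-1}UN_s^{-1}ds,$$
$$G''(V)[U,W]=2\int_{-1}^1N_s^{-1}\big(UN_s^{-1}W+WN_s^{-1}U\big)N_s^{-1}ds .$$
So (A1) holds if $L\ge(\nu+1)^2/2$. By Hölder's inequality, (A2) holds if $L\ge8/\mu^3$. In particular, $\mathcal S$ is strictly concave, and $G(V(H))=H$ implies $F(H)=V(H)$.

The partial fraction expansion of $\coth$, summed symmetrically, turns (1) into
$$2V(H)=\sum_{k\in\mathbb Z}(H+\mathrm i\pi kJ)^{-1}.$$
The Hermitian part of $H+\mathrm i\pi kJ$ is $H$, and $J$ is unitary. So the $k$th term has norm at most $1/\max\{a/2,\pi|k|-2b\}$. For $\|E\|\le a/2$, the resolvent identity yields
$$\|V(H^*+E)-V^*\|\le\frac{\|E\|}2\sum_k\max\{a/2,\pi|k|-2b\}^{-2}.$$
This proves (A3) for $L$ of the stated size. ∎

Adding the first-order optimality conditions for $F(B)$ and $F(B')$, and using (A1), gives
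$$\|F(B)-F(B')\|_F^2\le L\,\langle F(B')-F(B),\,B-B'\rangle . \tag{5}$$
The loss is convex, with $\nabla\mathcal L(B)=\widehat V-F(B)$. By (5), this gradient is $L$-Lipschitz in Frobenius norm.

The next lemma bounds the error of the greedy step by the weight of the initial defect. The dimension does not appear.

**Lemma 2.** *Suppose $|\langle\nabla\mathcal L(B^\circ),A\rangle|\le\gamma/2$ for every star $A$. Start Algorithm 1 at $B^\circ+D$, where $w(D)\le\Phi$. Then it stops after at most $2(L\Phi/\gamma)^2$ moves, at a matrix $B$ with*
$$\|F(B)-F(B^\circ)\|_F^2\le4L\gamma\Phi .$$

*Proof.* Let $A_1,\dots,A_\ell$ be the current list, so that $B=B^\circ+D+h\sum_jA_j$. The pairings of a star with $g$ and with $\nabla\mathcal L(B)$ differ by at most $\gamma/4$.

Consider the potential $\mathcal L(B)+2\gamma h\ell$. By smoothness, a forward move changes it by at most $\gamma h(-\frac{11}4+\frac12+2)$, and a backward move by at most $\gamma h(\frac54+\frac12-2)$. Both bounds equal $-\gamma^2/(4L)$.

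By convexity and the hypothesis, the potential is always at least $\mathcal L(B^\circ)+\langle\nabla\mathcal L(B^\circ),D\rangle$. It initially exceeds this value by at most $L\Phi^2/2$. This bounds the number of moves.

At termination, put $W=\nabla\mathcal L(B)-\nabla\mathcal L(B^\circ)$. Stars are closed under negation, so the forward stopping rule gives $|\langle W,A\rangle|\le4\gamma$ for every star. The backward rule gives $\langle W,A_j\rangle\le-\gamma+\gamma/4+\gamma/2<0$ for every listed star. Therefore
$$\langle W,B-B^\circ\rangle\le\langle W,D\rangle\le4\gamma\Phi,$$
and (5) finishes the proof. ∎

## 4 Greedy Estimation with Debiasing

For symmetric $Y$, define $\operatorname{Prune}(Y)$ as follows. Scan the unordered pairs $\{i,j\}$, including $i=j$, in decreasing order of $|Y_{ij}|$. Keep a pair if rows $i$ and $j$ each have fewer than $2d$ kept entries. Set all other entries to zero.

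We use the parameters
$$\delta_k=\frac{2^{-k}}{128L^3\sqrt d},\qquad\lambda_k=\frac{\delta_k}{100d},\qquad T=\Big\lceil\log_2\frac{4pL}{\delta_0}\Big\rceil .$$

> **Algorithm 2: Alternating greedy and debiasing steps**
>
> **Input:** the sparsity $d$ and an integer $K\ge0$.
>
> Set $B=0$. Run $T$ rounds with $\delta=\delta_0$, and then one round for each of $\delta=\delta_0,\delta_1,\dots,\delta_K$. A round has three steps.
>
> 1. Form $\widehat V$ from a fresh batch. Run Algorithm 1 from $B$ with $\gamma=2L\delta$, obtaining $\widetilde V$.
> 2. Form $\widehat V'$ from another fresh batch, and set $Y=G(\widetilde V)+G'(\widetilde V)[\widehat V'-\widetilde V]$.
> 3. Set $B=\operatorname{Prune}(Y)$.
>
> **Output:** $\widehat H=B$.

Call a round with parameter $\delta$ *accurate* if, for $\lambda=\delta/(100d)$,
$$\|\widehat V-V^*\|_\infty\le\lambda,\qquad\big\|Y-G(\widetilde V)-G'(\widetilde V)[V^*-\widetilde V]\big\|_\infty\le\lambda . \tag{6}$$
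Lemmas 2–5 are deterministic. They apply to any smooth $\mathcal S$ on a compact convex set $\mathcal K$ that satisfies the assumption.

**Lemma 3.** *Let $Y=H^0+Z$ be symmetric, with $H^0$ symmetric and $d$-sparse. Let $\Gamma$ be the union of the kept positions and the support of $H^0$. Thus $\Gamma$ is symmetric and has at most $3d$ positions per row. Put*
$$\Delta=\operatorname{Prune}(Y)-H^0,\qquad z_i=\Big(\sum_{j\in\Gamma_i}Z_{ij}^2\Big)^{1/2}.$$
*Then $\|\Delta\|_\infty\le2\|Z\|_\infty$. Moreover, $\Delta=(U+U^T)/2$ for a matrix $U$ supported on $\Gamma$ with $\|U_i\|_2\le4z_i$ for all $i$.*

*Proof.* On kept positions, $\Delta=Z$. Outside $\Gamma$, $\Delta=0$.

Consider a rejected pair $\{i,j\}$ in the support of $H^0$. One of its rows, say $i$, already had $2d$ kept entries, each of magnitude at least $|Y_{ij}|$. At least $d$ of these lie outside the support of $H^0$, where $Y=Z$. Hence
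$$|\Delta_{ij}|=|H^0_{ij}|\le|Z_{ij}|+|Y_{ij}|\le|Z_{ij}|+\min\{\|Z\|_\infty,z_i/\sqrt d\}.$$
This proves the first claim.

Assign each such rejected pair to its full row, and each kept pair to either of its rows. If $\{i,j\}$ is assigned to $i\ne j$, set $U_{ij}=2\Delta_{ij}$ and $U_{ji}=0$. Set $U_{ii}=\Delta_{ii}$. Row $i$ is assigned at most $d$ rejected pairs, so $\|U_i\|_2\le2(z_i+z_i)$. ∎

We say that $B$ is *$(\delta,\Phi)$-close* if $B=H^*+E+D$ for symmetric $E,D$ with $\|E\|\le\delta$ and $w(D)\le\Phi$. The matrix $D$ is the defect.

**Lemma 4.** *Let $0<\delta\le\delta_0$ and $\lambda=\delta/(100d)$, and suppose $H^*$ is $(d,\lambda)$-sparse. An accurate round with parameter $\delta$ maps a $(\delta,\Phi)$-close matrix to a $(\delta/3,\Phi/2)$-close matrix $B^+$. If $\Phi=0$, then also*
$$\|B^+-H^*\|_\infty\le5\lambda+L^3\delta^2 .$$

*Proof.* **Greedy step.** Let the input be $H^*+E+D$, and take $B^\circ=H^*+E$. We have
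$$\nabla\mathcal L(B^\circ)=(\widehat V-V^*)+(V^*-F(B^\circ)).$$
By (2), (6) and (A3), its pairing with any star has magnitude at most $\sqrt{3d}\,\lambda+L\delta/2\le\gamma/2$. So Lemma 2 applies.

Let $B$ be the last iterate of Algorithm 1. Put $Q=F(B)-F(B^\circ)$ and $P=\widetilde V-V^*-Q$. Then
$$\|P\|\le\gamma/4+L\delta/2=L\delta,\qquad\|Q\|_F^2\le\phi:=8L^2\delta\Phi .$$

**Debiasing step.** Taylor's formula along the segment $V_s=\widetilde V+s(V^*-\widetilde V)$, which lies in $\mathcal K$, gives
$$H^*=G(\widetilde V)+G'(\widetilde V)[V^*-\widetilde V]+\int_0^1(1-s)\,G''(V_s)[P+Q,P+Q]\,ds .$$
Write the integral as $R_0+R_1+R_2$, where the subscript counts the occurrences of $Q$. By (A2),
$$\|R_0\|\le L^3\delta^2/2,\qquad\|R_1\|_F^2\le L^4\delta^2\phi,\qquad\|R_2\|_*\le L\phi/2 .$$
By (6) and the sparsity condition,
$$Z:=Y-H^0=Z_0-R_0-R_1-R_2,\qquad\|Z_0\|_\infty\le2\lambda .$$

**Pruning step.** Take $\Gamma$, $z_i$ and $U$ from Lemma 3. Let $x_i$ and $y_i$ be the Euclidean norms of row $i$ of $R_1$ and $R_2$, restricted to $\Gamma_i$. We have
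$$x_i\le\frac{L^3\delta^2}2+\frac{x_i^2}{2L^3\delta^2},\qquad\sum_i\frac{x_i^2}{2L^3\delta^2}\le\frac{L\phi}2 .$$
Each column of $\Gamma$ has at most $3d$ positions, so every vector $v$ satisfies
$$\sum_i\|v_{\Gamma_i}\|_2^2\le3d\,\|v\|_2^2 . \tag{7}$$
For unit vectors $u,v$, Cauchy–Schwarz then gives $\sum_i|u_i|\,\|v_{\Gamma_i}\|_2\le\sqrt{3d}$. Applying this to each term of the singular value decomposition of $R_2$, we obtain $\sum_iy_i\le\sqrt{3d}\,\|R_2\|_*$.

Together these bounds give $z_i\le r+t_i$, where $t_i\ge0$ and
$$r=2\sqrt{3d}\,\lambda+L^3\delta^2,\qquad\sum_it_i\le\sqrt{3d}\,L\phi .$$
Split $U=U'+U''$ by setting $U'_i=rU_i/(r+t_i)$. Then $\|U'_i\|_2\le4r$ and $\|U''_i\|_2\le4t_i$. Define
$$E^+=H^0-H^*+(U'+U'^T)/2,\qquad D^+=(U''+U''^T)/2,$$
so that $B^+=H^*+E^++D^+$.

By (7), $\|U'\|\le4r\sqrt{3d}$. Since $L^3\sqrt d\,\delta\le1/128$,
$$\|E^+\|\le25d\lambda+4\sqrt{3d}\,L^3\delta^2\le\Big(\frac14+\frac{\sqrt3}{32}\Big)\delta\le\frac\delta3 .$$
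By (3),
$$w(D^+)\le4\sqrt{3d}\,L\phi=32\sqrt{3d}\,L^3\delta\,\Phi\le\frac{\sqrt3}4\Phi\le\frac\Phi2 .$$

Finally, if $\Phi=0$ then $R_1=R_2=0$. Lemma 3 gives $\|B^+-H^*\|_\infty\le2\|Z\|_\infty+\lambda\le5\lambda+L^3\delta^2$. ∎

**Lemma 5.** *If $H^*$ is $(d,\lambda_K)$-sparse and all rounds of Algorithm 2 are accurate, then*
$$\|\widehat H-H^*\|\le34d\lambda_K,\qquad\|\widehat H-H^*\|_\infty\le5\lambda_K+10^4L^3d^2\lambda_K^2 .$$

*Proof.* The sparsity condition holds in every round, since it weakens as $\lambda$ grows. By (3), $w(H^0)\le p\|H^0\|\le2pL$. So the starting point $0=H^*+(H^0-H^*)-H^0$ is $(\delta_0,2pL)$-close.

By Lemma 4, the iterate after $T$ rounds is $(\delta_0/3,\delta_0/2)$-close. Since $\|D\|\le w(D)$, we may absorb the defect into $E$, and the iterate is $(\delta_0,0)$-close. By induction, the later round with parameter $\delta_k$ receives a $(\delta_k,0)$-close matrix. Apply Lemma 4 to the last round. ∎

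**Lemma 6.** *For $\eta\in(0,1)$, a round that uses $O(\lambda^{-2}\log(p/\eta))$ fresh copies is accurate with probability at least $1-\eta$, conditionally on the earlier rounds.*

*Proof.* Condition on $\widetilde V$, which is independent of the second batch. Entry $(i,j)$ of $G'(\widetilde V)[\widehat V'-V^*]$ is a centered average of independent copies of
$$-\int_{-1}^1(e_i^TN_s^{-1}X)(X^TN_s^{-1}e_j)\,ds,\qquad N_s=2\widetilde V+sJ .$$
The real and imaginary parts of each factor are centered Gaussians of variance at most $(\nu+1)/\mu^2$. So the integral has sub-exponential norm $O((\nu+1)/\mu^2)$. The entries of $XX^T$ also have bounded sub-exponential norm. Since $\lambda\le1$, Bernstein's inequality and a union bound give both parts of (6). ∎

**Theorem 1 (Global Greedy Sparsistency).** *There is a constant $C=C(a,b)$ with the following property. Suppose that*
$$n\ge C\,d^3\log^2p$$
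*and that $H^*$ is $d$-sparse, or more generally $(d,\sqrt{\log p/n})$-sparse. For a suitable $K$, Algorithm 2 uses at most $n$ heterodyne measurements. With probability at least $1-1/p$,*
$$\|\widehat H-H^*\|_\infty\le C\left(\sqrt{\frac{\log p}n}+\frac{d^2\log p}n\right),\qquad\|\widehat H-H^*\|\le C\,d\sqrt{\frac{\log p}n}.$$
*In particular, for $d$-sparse $H^*$, entrywise accuracy $\epsilon$ is reached with*
$$n=O\big((\epsilon^{-2}+d^2\epsilon^{-1}+d^3\log p)\log p\big). \tag{8}$$
*Suppose also that the block of each edge has an entry of magnitude at least $\kappa$. Take $\epsilon=\kappa/3$, and let $\widehat{\mathcal E}$ consist of the pairs of distinct modes whose block in $\widehat H$ has an entry of magnitude above $\kappa/2$. On the same event,*

*(a)* **No False Exclusions:** $\mathcal E^*\subseteq\widehat{\mathcal E}$.

*(b)* **No False Inclusions:** $\widehat{\mathcal E}\subseteq\mathcal E^*$.

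*Proof.* Apply Lemma 6 with $\eta=1/(2pT)$ in each of the first $T$ rounds, and with $\eta=2^{k-K}/(4p)$ in the later round $k$. The failure probabilities sum to at most $1/p$.

We have $T=O(\log p)$, $\lambda_0^{-2}=O(d^3)$ and $\lambda_k^{-2}=4^{k-K}\lambda_K^{-2}$. So, for some constant $C_1\ge1$, the number of copies is at most
$$C_1\big(d^3\log^2p+\lambda_K^{-2}\log p\big).$$
Let $K$ be the largest integer with $\lambda_K\ge\sqrt{2C_1\log p/n}$. For large $C$, we have $K\ge0$, and the number of copies is at most $n$. Also $\sqrt{\log p/n}\le\lambda_K<2\sqrt{2C_1\log p/n}$. Lemma 5 gives the error bounds, and the remaining claims follow from them. ∎

When the degree is fixed, a local starting point can replace the first $T$ rounds. This saves a logarithm, at the price of a constant for which we have no polynomial bound in $d$.

**Theorem 2 (Fixed Degree).** *Let $H^*$ be $d$-sparse and $\epsilon\in(0,1]$. Then $C(a,b,d)\,\epsilon^{-2}\log p$ heterodyne measurements suffice for entrywise accuracy $\epsilon$, with probability at least $1-1/p$ and without knowledge of the graph.*

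*Proof.* We construct a $(\delta_0,0)$-close matrix from $C(a,b,d)\log p$ copies, with failure probability at most $1/(2p)$. The last $K+1$ rounds then finish as above, with $\lambda_K$ of order $\epsilon$.

Write $H=H^*$ and $N_s=2V^*+sJ$. By (4) and (1),
$$N_s^{-1}=H^{1/2}(\psi(M)+sM)^{-1}H^{1/2},\qquad2V^*=H^{-1}\big(H^{1/2}\psi(M)H^{1/2}\big)H^{-1}.$$
Approximate $(\psi(x)+sx)^{-1}$ and $\psi(x)$ uniformly by polynomials for $|s|\le1$, $|x|\le b$, and do the same for $1/x$ on $[a,b]$. The matrix $H^{1/2}M^jH^{1/2}=H(JH)^j$ has at most $d^{j+1}$ non-zero entries per column. Hence, for each $\theta>0$, every column of $V^*$ and of $N_s^{-1}$ is within Euclidean distance $\theta$ of a vector with at most $k(\theta)$ non-zero entries. The number $k(\theta)$ depends only on $\theta,a,b,d$.

Fix $\theta,\xi>0$, to be chosen below. With $O(k(\xi)\xi^{-2}\log p)$ copies, we obtain $\|\widehat V-V^*\|_\infty\le\xi/\sqrt{k(\xi)}$. Let $v_i$ retain the $k(\xi)$ entries of largest magnitude in column $i$ of $\widehat V$. The error on the retained positions has norm at most $\xi$. By comparison with the best support, the part of $V^*e_i$ on the other positions has norm at most $3\xi$. Thus $\|v_i-V^*e_i\|_2\le4\xi$.

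By convex programming, find $\widetilde V\in\mathcal K$ with $\|\widetilde Ve_i-v_i\|_2\le5\xi$ for all $i$. The columns of $\widetilde V-V^*$ have norm at most $9\xi$, and its operator norm is at most $\nu$. Split $N_s^{-1}e_i$ into its $k(\theta)$ largest entries and the rest. The resolvent identity gives
$$\|(G(\widetilde V)-H^*)e_i\|_2\le\frac2\mu\sup_s\|(\widetilde V-V^*)N_s^{-1}e_i\|_2\le\frac2\mu\Big(\frac{9\xi\sqrt{k(\theta)}}\mu+\nu\theta\Big).$$
Choose $\theta$, and then $\xi$, to make this at most $\delta_0/(6d)$. By Lemma 3, $\operatorname{Prune}(G(\widetilde V))-H^*$ is $3d$-sparse with entries of magnitude at most $\delta_0/(3d)$. Its operator norm is therefore at most $\delta_0$. ∎

## 5 Greedy Estimation for Free Fermions

Let $c_1,\dots,c_{2m}$ be Majorana operators, so that $c_jc_k+c_kc_j=2\cdot\mathbf 1\{j=k\}$. For a real antisymmetric matrix $\Theta$, consider
$$\rho\propto\exp\Big(-\frac{\mathrm i}2\sum_{j,k}\Theta_{jk}c_jc_k\Big),\qquad\Lambda_{jk}=\frac{\mathrm i}2\operatorname{tr}\big(\rho\,[c_j,c_k]\big).$$

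**Theorem 3 (Free Fermions).** *Suppose $\|\Theta\|\le b$ and each row of $\Theta$ has at most $d$ non-zero entries. For $\epsilon\in(0,1]$, the matrix $\Theta$ can be learned to entrywise accuracy $\epsilon$, with probability at least $1-1/m$, from*
$$C(b)\big((\epsilon^{-4}+d^4\epsilon^{-2})\log(m/\epsilon)+d^6\log^2m\big)$$
*copies, measured at most two at a time.*

*Proof.* The matrices $H^*=\Theta\otimes\omega$ and $V^*=\Lambda\otimes\omega$ are real symmetric of size $p=4m$. For one mode, $\Theta=x\omega$ gives $\Lambda=-\tanh(x)\,\omega$. Orthogonal block diagonalization therefore gives $V^*=-\tanh H^*$ in general.

Put $\tau=\tanh(b+1)$ and $\mathcal K=\{V:\|V\|\le\tau\}$. Let $\mathcal S$ be the trace function with gradient $G(V)=-\operatorname{artanh}V$. Then
$$G'(V)[U]=-\frac12\int_{-1}^1(I+sV)^{-1}U(I+sV)^{-1}ds=-\sum_{i+j\text{ even}}\frac{V^iUV^j}{i+j+1}. \tag{9}$$
The integral gives (A1) and (A2), as in Lemma 1. The symmetrically summed expansion $\tanh x=\sum_k(x+\mathrm i\pi(k+\frac12))^{-1}$ gives (A3). It remains to produce estimates satisfying (6).

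We use the protocol of King, Gosset, Kothari and Babbush [16]. It estimates the correlation matrix $\Lambda$ of $q$ Majorana operators to entrywise accuracy $\lambda$, with failure probability $\eta$, from $O(\lambda^{-4}\log(q/\eta))$ copies. Here is the argument. The observables $P_{jk}=\mathrm ic_jc_k$, $j<k$, pairwise commute or anticommute. So all the $P_{jk}\otimes P_{jk}$ can be measured jointly, which estimates every $\Lambda_{jk}^2$ to within $\lambda^2/4$. Report zero when this estimate is below $\lambda^2/2$. Since $\|\Lambda\|\le1$, the remaining pairs form a graph of degree at most $4/\lambda^2$. Split it into at most $8/\lambda^2$ matchings. The observables of each matching commute, and are measured on $O(\lambda^{-2}\log(q/\eta))$ copies.

The same protocol estimates $O^T\Lambda O$ for any known real contraction $O$. Indeed, this is the correlation matrix of the Majorana operators $O^Tc+(I-O^TO)^{1/2}\bar c$, where $\bar c$ belongs to maximally mixed auxiliary modes.

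Given $\widetilde V$, truncate the series (9) for $G'(\widetilde V)[V^*]$ to $i,j<k$. For some $k=O(\log(1/\lambda))$, the error is at most $\lambda/2$. The block row
$$W=\sqrt{1-\tau}\,\big[\tau^{-i/2}\widetilde V^i\big]_{0\le i<k}$$
is a contraction. The truncated series is a linear combination of the blocks of $W^TV^*W$, and the absolute values of its coefficients sum to at most $(1-\tau)^{-1}(1-\sqrt\tau)^{-2}$.

Let $W_1$ and $W_2$ consist of the odd and even rows of $W$. Then $W^TV^*W=W_1^T\Lambda W_2-W_2^T\Lambda W_1$. This can be read from $O^T\Lambda O$ with $O=[W_1,W_2]/\sqrt2$.

After symmetrizing the estimates, we obtain an accurate round from $O(\lambda^{-4}\log(m/(\lambda\eta)))$ copies. Choose the least $K\ge0$ for which Lemma 5 gives entrywise error $\epsilon$. Then $\lambda_K^{-4}=O(\epsilon^{-4}+d^4\epsilon^{-2}+d^6)$. Summing over rounds as in Theorem 1 proves the claim. ∎

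## 6 Comparisons to Related Methods

### 6.1 Sample Complexity

On general bounded-degree graphs, local inversion [2] uses $O(\epsilon^{-2-c}\log m)$ copies. It reaches the exponent $2$, up to logarithmic factors, when balls grow polynomially. Theorem 2 needs no growth condition and loses no logarithm. The following standard argument shows that its order is optimal.

**Proposition 1.** *Let $d\ge2$ and $\epsilon\le(b-a)/6$. Suppose a measurement on $n$ copies, possibly entangled, learns every $d$-sparse $H^*$ with spectrum in $[a,b]$ to entrywise accuracy $\epsilon$, with probability at least $2/3$. Then*
$$n\ge\frac{\frac23\log(m-1)-\log2}{18L\epsilon^2}.$$

*Proof.* Take $t=0$ and $H_0=\frac{a+b}2I$. For $2\le j\le m$, put $H_j=H_0+3\epsilon(e_1e_{2j-1}^T+e_{2j-1}e_1^T)$. An estimate of accuracy $\epsilon$ identifies $j$. The two relative entropies between the states of $H_j$ and $H_0$ sum to
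$$\langle V(H_0)-V(H_j),H_j-H_0\rangle\le L\|H_j-H_0\|_F^2=18L\epsilon^2,$$
by Lemma 1 and (5). Holevo's bound limits the information about a uniform $j$ to $18Ln\epsilon^2$. Fano's inequality gives the result. ∎

For growing degree, (8) is therefore optimal up to constants whenever $\epsilon\le\min\{d^{-2},(d^3\log p)^{-1/2}\}$. We do not know whether its other two terms are necessary. We do not claim that the fermionic bound is optimal.

### 6.2 Minimum Non-Zero Values

The two rows of a mode have total squared norm at most $2b^2$. A minimum edge strength $\kappa\le1$ therefore forces the degree to be at most $2b^2/\kappa^2$. By Theorem 1, $O(\kappa^{-6}\log^2m)$ copies recover the graph with no separate assumption on the degree. In [2], the exponent of $m$ in the running time grows as $\kappa$ decreases. Here it stays fixed.

### 6.3 Parameter Restrictions

We impose no irrepresentable condition, no bound on absolute row sums and no high-temperature condition. Two examples show what this allows.

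**6.3.1 Hypercube Graphs.** Let $m=2^k$. The hypercube has a signed adjacency matrix $A$ with $A^2=kI$ [17]. For fixed $\tau\in(0,1)$, the Hamiltonian $H^*=(I+\tau A/\sqrt k)\otimes I_2$ has eigenvalues $1\pm\tau$. Its degree and its absolute row sums both diverge. Theorem 1 recovers the graph, under any labeling of the modes, from $O(\log^5m)$ copies. The running time bound of [2] is superpolynomial for this family.

**6.3.2 Long-range Couplings.** Suppose that the $j$th largest magnitude in each row of $H^*$ is at most $cj^{-2}$. This includes couplings that decay as the inverse cube of distance along a chain of unknown order. The interaction graph may be complete.

Put $\lambda=\sqrt{\log p/n}$, and let $H^0$ retain the entries of magnitude above $\lambda$. Each row retains at most $\sqrt{c/\lambda}$ entries. The discarded magnitudes sum to at most
$$\int_0^\infty\min\{\lambda,cx^{-2}\}\,dx=2\sqrt{c\lambda}.$$
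So $H^*$ is $(d,\lambda)$-sparse with $d=\min\{p,\lceil2\sqrt{c/\lambda}\rceil\}$. The sample size condition of Theorem 1 holds once $n\ge C(a,b,c)\log^5p$, and $d^2\lambda^2=O(\lambda)$. Thus $O(\epsilon^{-2}\log m+\log^5m)$ copies learn every coupling to accuracy $\epsilon$.

## 7 Computational Analysis

On the event that all rounds are accurate, Lemma 2 bounds the first round by $O(p^2d)$ moves. The bound falls by a factor of four in each later round, and Algorithm 1 makes no moves after round $T$. The total is $O(p^2d)$, and we abort if it is exceeded.

Each move sorts the rows of $g$, scans the list and approximates $F(B)$. For bosons, this approximation maximizes a strongly concave function over $\mathcal K$, a bounded set given by linear matrix inequalities and containing an explicit ball. The ellipsoid method [18] does this to the required tolerance in polynomial time. It also solves the convex program in Theorem 2. For fermions, $F(B)$ is obtained by clipping the eigenvalues of $-\tanh B$ to $[-\tau,\tau]$.

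The integrals defining $\mathcal S$, $G$ and $G'$ are one-dimensional, with integrands analytic in a fixed neighborhood of $[-1,1]$. They are computed by quadrature, and the resulting error in $Y$ is absorbed in (6).

All three theorems therefore hold with classical running time polynomial in $m$ and the number of copies. The exponent is independent of the degree, the accuracy and the temperature.
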